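\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pmin}{\underline{p}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\alg}{\mathsf{ALG}}
\newcommand{\flu}{\mathsf{FLU}}
\newcommand{\birt}{\mathsf{BIRT}}

\title{A Short Dual Proof of Bounded Regret\\ in Dynamic Fair Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner divides $T$ resources among $n$ agents as the resources arrive, their types being independent draws from a known finite distribution. Balseiro and Xia (2022) proved that their $\birt$ policy, which solves $O(\log\log T)$ linear programs, comes within a constant of the best egalitarian welfare attainable in hindsight. We give a short proof of this theorem, for the same policy, the whole range of its parameter, and all instances, degenerate or not. The proof uses only linear programming duality and Hoeffding's inequality, and needs no sensitivity theorem for optimal solutions. Each of the finitely many dual vertices either charges the policy nothing or is very unlikely to be optimal in hindsight, and a union bound does the rest. We also shorten the proof of the companion theorem for smooth H\"older means, and show that a claimed extension to vanishing type probabilities is false.
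\end{abstract}

\section{Introduction}\label{sec:intro}

A food bank that distributes perishable donations must commit each one before it sees the next. If it is judged by its least well served recipient, the merit of each decision depends on what arrives later. \citet{BX22} showed that, with finitely many resource types of known probabilities, the expected cost of not knowing the future is nevertheless bounded independently of the horizon. Their policy, Backward Infrequent Re-solving with Thresholding ($\birt$), occasionally solves a deterministic forecast of the remaining problem, rounds small shares down to zero, and follows the result.

Their proof shows that the policy's decisions can usually be completed to an allocation that is optimal in hindsight. For this one must locate a hindsight optimal solution near the forecast one, which is done with a sensitivity theorem for linear programs. We show that the hindsight solution need not be located at all.

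\paragraph{Contributions}
Our main contribution is a new proof that $\birt$ has bounded regret (Theorem~\ref{thm:main}). The dual of the allocation problem has a finite set of vertices, which does not change with time or with the agents' utilities. Each vertex gives an upper bound on the final welfare, and each decision lowers that bound by a reduced cost. A two-line computation shows that a vertex that charges the policy a positive reduced cost gives a bound that is, on average, far from the smallest. By Hoeffding's inequality such a vertex almost never gives the smallest bound, so the smallest bound almost never falls.

Two further results account for the other bounded-regret claims of \citet{BX22}. We prove their theorem on smooth welfare metrics with one Taylor estimate (Theorem~\ref{thm:smooth}). We also show that their extension of Theorem~\ref{thm:main} to type probabilities that shrink with $T$ fails for every online policy (Proposition~\ref{prop:rare}). Neither result is used in the main proof.

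\subsection{Related work}

\paragraph{Fair allocation}
The model, the policy, and the bounded-regret statements in Theorems~\ref{thm:smooth} and~\ref{thm:main} are due to \citet{BX22}, and theirs is the only earlier analysis of $\birt$ that we know. \citet{YKK26} treat generalized means with unknown distributions but exclude the egalitarian welfare.

\paragraph{Dynamic resource allocation}
Infrequent re-solving with thresholds was introduced for network revenue management by \citet{BW20}, building on \citet{RW08}. Other policies with bounded regret under degeneracy are given by \citet{VB21}, \citet{LWZ24} and \citet{LZ26}. These analyses compare primal solutions of the fluid and hindsight programs, typically through a Lipschitz bound such as that of \citet{MS87}. Like \citet{BW20}, \citet{BX22} and the compensated coupling of \citet{VB21}, we write regret as a sum of decrements of the hindsight value. The difference lies in how a decrement is bounded.

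Our ingredients also have precedents. \citet{CLY21} express regret through reduced costs at one optimal dual solution of the fluid problem, and obtain a constant bound under nondegeneracy. \citet{Bray25} uses hindsight dual prices to bound one-period losses for continuous distributions. A union bound over finitely many candidate minimizers is a standard device in sample average approximation \citep{KSH02}. Here the candidates are the dual vertices, and thresholding supplies the gap between them.

\subsection{Notation}
Let $[m]=\{1,\dots,m\}$, let $\Delta_m$ be the set of probability vectors in $\RR^m$, and let $\one$ be a vector of ones. We write $a\cdot b$ for the inner product, $a*b$ for the coordinatewise product and $\|a\|$ for the Euclidean norm. Vector inequalities hold coordinatewise. We use the inequality of \citet{Hoeffding63} in the following form: if $X$ is a constant plus a sum of $m$ independent random variables with values in $[-1,1]$, and $\EE X\ge g>0$, then
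\begin{equation}\label{eq:hoeffding}
\PP\{X\le0\}\le\exp\bigl(-g^2/(2m)\bigr).
\end{equation}

\section{Problem formulation}\label{sec:model}

In period $t\in[T]$ one divisible resource of type $\ell_t\in[L]$ arrives. A unit of type $\ell$ is worth $\beta_\ell^i\in[0,1]$ to agent $i\in[n]$. The planner chooses shares $x_t\in\Delta_n$, and the vector of utilities becomes
\[
B_t=B_{t-1}+\beta_{\ell_t}*x_t,\qquad B_0=0.
\]
A policy $\pi$ is \emph{online} if $x_t$ depends only on $\ell_1,\dots,\ell_t$.

\subsection{Welfare metric}
The policy earns $\alg(\pi)=w_q(B_T)$, where $q\in[-\infty,1]$ and
\[
w_q(B)=\Bigl(\frac1n\sum_i(B^i)^q\Bigr)^{1/q}
\]
is the H\"older mean, defined by continuity where necessary. It is concave on $\RR_+^n$. The case $q=0$ is the geometric mean, and $w_{-\infty}(B)=\min_iB^i$ is the \emph{egalitarian welfare}. The \emph{hindsight optimum} $\opt$ is the maximum of $w_q(B_T)$ over all $x_1,\dots,x_T\in\Delta_n$ for the realized types.

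\subsection{Arrival model}
The types are independent, with known probabilities $\PP\{\ell_t=\ell\}=p_\ell>0$. We write $P=(\beta_\ell,p_\ell)_{\ell\in[L]}$ for the instance and $\pmin=\min_\ell p_\ell$. The \emph{regret} of $\pi$ is $\R_T(\pi)=\EE[\opt-\alg(\pi)]$.

\section{Fluid problem and static policies}\label{sec:fluid}

A \emph{static policy} $\xi=(\xi_\ell)_\ell\in\Delta_n^L$ divides every resource of type $\ell$ according to $\xi_\ell$. With current utilities $B$ and $\tau$ periods left, the \emph{fluid problem} is
\begin{equation}\label{eq:fluid}
\flu(B,\tau)=\max_{\xi\in\Delta_n^L}\;w_q\Bigl(B+\tau\sum_\ell p_\ell\,\beta_\ell*\xi_\ell\Bigr).
\end{equation}
A \emph{fluid policy} $\F$ follows a maximizer for $(B,\tau)=(0,T)$ throughout the horizon.

\begin{theorem}[\citealp{BX22}, Theorem 1]\label{thm:smooth}
For every $q\in(-\infty,1]$ there is a constant $M=M(n,q)$ such that $\R_T(\F)\le nM/\pmin$ for every instance, horizon and fluid policy.
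\end{theorem}

The proof is in Appendix~\ref{app:smooth}. It rests on the fact that fluctuations of a smooth function cancel to first order. The minimum is not smooth, and for $q=-\infty$ a fluid policy can have regret of order $\sqrt T$ \citep[Lemma~4]{BX22}. This is the reason for re-solving.

\section{Bounded regret under the egalitarian welfare}\label{sec:policy}

In this section $q=-\infty$. We first recall the policy $\birt_\eta$, where $\eta\in(1,4/3)$. We assume $T\ge3$, since otherwise every policy has regret at most $2$.

\textbf{Re-solving schedule.} Let $K=\lceil\log\log T/\log\eta\rceil$, and put
\[
\tau_0=T,\qquad \tau_k=\lfloor\exp(\eta^{K-k})\rfloor\quad(k\in[K]),\qquad \tau_{K+1}=0,\qquad t_k=T-\tau_k .
\]
Since $\eta^{K-1}<\log T\le\eta^K$, we have $\tau_0\ge\tau_1\ge\dots\ge\tau_K=2$. For $k=0,\dots,K$, epoch $k$ consists of the periods $t_k+1,\dots,t_{k+1}$. It may be empty.

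\textbf{Updated fluid problem.} At time $t_k$ the policy takes a maximizer $\xi$ of \eqref{eq:fluid} for $(B,\tau)=(B_{t_k},\tau_k)$. Ties may be broken by any rule that depends only on the past.

\textbf{Thresholding rule.} To threshold $\xi$ at level $\gamma$, choose for each type $\ell$ an agent $j$ with the largest share $\xi_\ell^j$, and set
\[
\tilde\xi_\ell^i=\begin{cases}\xi_\ell^i&\text{if }\xi_\ell^i\ge\gamma,\\0&\text{otherwise}\end{cases}\quad(i\ne j),
\qquad\quad
\tilde\xi_\ell^j=1-\sum_{i\ne j}\tilde\xi_\ell^i .
\]
During epoch $k$ the policy follows $\tilde\xi$, with $\gamma=\tau_{k+1}/(2n^2\tau_k)$.

\subsection{Performance analysis}\label{sec:analysis}

\begin{theorem}[\citealp{BX22}, Theorem 2]\label{thm:main}
For every instance $P$ and every $\eta\in(1,4/3)$, the egalitarian regret $\R_T(\birt_\eta)$ is bounded by a constant that depends only on $P$ and $\eta$.
\end{theorem}

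\noindent\textbf{Remark.} The explicit bound \eqref{eq:final} involves the probabilities only through $\pmin$. It is therefore uniform over instances with a given support and with $\pmin$ bounded away from zero. Appendix~\ref{app:rare} shows that $\pmin$ cannot be allowed to decay like a power of $T$.

\medskip
We now set up the proof, which is completed in Appendices~\ref{app:main}--\ref{app:threshold}. Give the agents weights $\lambda$ and the types prices $\mu$, and let $\V$ be the finite set of vertices of the polytope
\[
D=\bigl\{v=(\lambda,\mu)\in\Delta_n\times[0,1]^L:\ \mu_\ell\ge\lambda^i\beta_\ell^i\ \text{ for all }i,\ell\bigr\}.
\]
The \emph{reduced costs} at $v$ are $r_\ell^i(v)=\mu_\ell-\lambda^i\beta_\ell^i\in[0,1]$, so that
\begin{equation}\label{eq:split}
\mu_\ell=\lambda\cdot(\beta_\ell*x)+r_\ell(v)\cdot x\qquad\text{for all }x\in\Delta_n.
\end{equation}
Let $\delta>0$ be the smallest positive reduced cost at any vertex, or $1$ if there is none. Both $\V$ and $\delta$ depend only on $(\beta_\ell)_\ell$.

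In the variables $y_\ell=\tau p_\ell\xi_\ell\ge0$, problem \eqref{eq:fluid} maximizes $u$ subject to $u\le B^i+\sum_\ell\beta_\ell^iy_\ell^i$ and $\sum_iy_\ell^i=\tau p_\ell$. Its dual minimizes $\lambda\cdot B+\tau\mu\cdot p$ subject to $\lambda\in\Delta_n$ and $\mu_\ell\ge\lambda^i\beta_\ell^i$. A dual optimum has $\mu_\ell=\max_i\lambda^i\beta_\ell^i\in[0,1]$, and so lies in $D$. Linear programming duality therefore gives
\begin{equation}\label{eq:dual}
\flu(B,\tau)=\min_{v\in\V}\,(\lambda\cdot B+\tau\,\mu\cdot p).
\end{equation}

Replacing the forecast in \eqref{eq:dual} by the arrivals that actually occur, define
\[
\Phi_t(v)=\lambda\cdot B_t+\sum_{s=t+1}^T\mu_{\ell_s},\qquad\qquad H_t=\min_{v\in\V}\Phi_t(v).
\]
By \eqref{eq:split}, for any allocations and any $t\le t'$,
\begin{equation}\label{eq:drop}
\Phi_t(v)-\Phi_{t'}(v)=\sum_{s=t+1}^{t'}r_{\ell_s}(v)\cdot x_s\ \in\ [0,\,t'-t].
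\end{equation}
We will see that the regret is at most $\EE[H_0-H_T]$, so it suffices to bound the fall of $H$ in one epoch.

\begin{proposition}\label{prop:epoch}
Let $0\le t<t'<T$, $\tau=T-t$ and $\sigma=T-t'$. Suppose that at time $t$ an online policy takes a maximizer $\xi$ for $\flu(B_t,\tau)$, thresholds it at $\gamma=\sigma/(2n^2\tau)$, and follows the result $\tilde\xi$ in periods $t+1,\dots,t'$. Then
\[
\EE[H_t-H_{t'}]\le|\V|\,\tau\exp\Bigl(-C\,\frac{\sigma^4}{\tau^3}\Bigr),\qquad\text{where }C=\frac{\pmin^2\delta^2}{32n^4}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:epoch}. By \eqref{eq:drop}, $H$ can fall only if the vertex that minimizes $\Phi_{t'}$ charges $\tilde\xi$ a positive reduced cost. At any vertex that does so, the mean of $\Phi_{t'}$ exceeds the smallest mean by at least a constant times $\sigma\gamma$, while the noise is of order $\sqrt\tau$. On the schedule $\sigma\approx\tau^{1/\eta}$, the gap dominates the noise when $\eta<4/3$.

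\subsection{Degeneracy and the role of thresholding}\label{sec:threshold}

The proof uses only two properties of the thresholding rule, verified in Appendix~\ref{app:threshold}.

\begin{lemma}\label{lem:threshold}
If $\tilde\xi$ is obtained by thresholding $\xi$ at level $\gamma\in[0,1/n^2]$, then (a) every positive entry of $\tilde\xi$ is at least $\gamma$, and (b) $\xi\ge(1-n^2\gamma)\,\tilde\xi$.
\end{lemma}

By (a), a vertex that charges $\tilde\xi$ anything charges it a definite amount. For $\gamma=\sigma/(2n^2\tau)$, part (b) reads
\begin{equation}\label{eq:overrun}
\tau\,\xi\ge(\tau-\sigma/2)\,\tilde\xi .
\end{equation}
The fluid plan thus has room for $\tau-\sigma/2$ periods of $\tilde\xi$, of which the policy uses only $\tau-\sigma$. The unused $\sigma/2$ periods create the gap between the means.

Under degeneracy several vertices may be optimal in \eqref{eq:dual}, or nearly so, and one cannot predict which will win in hindsight. This does no harm, because none of them charges $\tilde\xi$ anything.

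\subsection{Technical comparison}\label{sec:comparison}

The one-epoch bound of \citet{BX22} takes three steps before any probability is estimated. A proximity theorem \citep[Theorem~10.5]{Schrijver98} provides a hindsight solution near the fluid one. A three-case calculation shows that, for typical arrivals, this solution dominates the amounts already allocated. A completion lemma then builds the rest of the allocation. Here the computation \eqref{eq:mean} replaces all three, and the only fact about polyhedra that we need beyond duality is that a polytope has finitely many vertices. Their estimate of a doubly exponential series also disappears, since the remaining horizons of the nonempty epochs are distinct integers. The gain is in the argument: we do not claim a smaller constant.

\section{Conclusion}

The bounded regret of $\birt$ follows from comparing finitely many sums of independent random variables, one for each dual vertex. The argument applies unchanged to arbitrary initial utilities, and to any decreasing schedule with $\tau_K=2$ and $\tau_{k+1}\ge\frac12\tau_k^{1/\eta}$ for $k<K$. With infinitely many types there need be no smallest positive reduced cost, and we leave open what the same comparison yields there.

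\appendix
\section*{Appendices}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

Write $\flu=\flu(0,T)\le T$. Let $Y_\ell^i$ be the amount of type $\ell$ that a hindsight optimum gives to agent $i$. The vectors $\EE Y_\ell/(Tp_\ell)$ form a static policy, so Jensen's inequality gives $\EE\,\opt\le\flu$. We may therefore assume $\flu>0$.

Let $\bar B=\EE B_T$ under $\F$, so that $w_q(\bar B)=\flu$. Following \citet{BX22}, we normalize utilities by their means. Put $R^i=B_T^i/\bar B^i$, and take $\theta\in\Delta_n$ with $\theta^i$ proportional to $(\bar B^i)^q$. If $\bar B^i=0$, which forces $q>0$ and $B_T^i=0$, put $R^i=1$. Each $R^i$ is an average of $T$ independent variables with mean $1$ and values in $[0,1/\pmin]$. Hence $\EE R=\one$ and $\EE\|R-\one\|^2\le n/(\pmin T)$.

We claim that, for some $M=M(n,q)\ge6$,
\[
\frac{w_q(B_T)}{\flu}\ge\theta\cdot R-M\|R-\one\|^2 .
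\]
If $\|R-\one\|>1/2$, the right side is negative, because $\theta\cdot R\le1+\|R-\one\|$. Otherwise the left side equals $(\sum_i\theta^i(R^i)^q)^{1/q}$, or $\prod_i(R^i)^{\theta^i}$ when $q=0$. This function of $R$ has value $1$ and gradient $\theta$ at $\one$, and its Hessian is bounded for $(R,\theta)$ in the compact set $[1/2,3/2]^n\times\Delta_n$. Taylor's theorem proves the claim. Taking expectations gives
\[
\R_T(\F)\le\flu-\EE\,w_q(B_T)\le\flu\cdot\frac{nM}{\pmin T}\le\frac{nM}{\pmin}. \tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The number $\Phi_0(v)$ does not depend on the allocations, and by \eqref{eq:drop} every sequence of allocations satisfies $\Phi_0(v)\ge\lambda\cdot B_T\ge\min_iB_T^i$. Hence $H_0\ge\opt$. Since $(\lambda,\one)\in D$ for every $\lambda\in\Delta_n$, we also have $H_T=\min_iB_T^i$. Thus $\R_T(\birt_\eta)\le\EE[H_0-H_T]$.

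Split $H_0-H_T$ over the epochs. The last epoch has two periods and contributes at most $2$, by \eqref{eq:drop}. Empty epochs contribute nothing. To each other epoch $k$ we apply Proposition~\ref{prop:epoch} with $\tau=\tau_k\le\exp(\eta^{K-k})$ and
\[
\sigma=\tau_{k+1}\ge\tfrac12\exp(\eta^{K-k-1})\ge\tfrac12\tau^{1/\eta}.
\]
Different nonempty epochs have different integers $\tau_k$. Therefore
\begin{equation}\label{eq:final}
\R_T(\birt_\eta)\le2+|\V|\sum_{\tau=1}^\infty\tau\exp\Bigl(-\frac{C}{16}\,\tau^{4/\eta-3}\Bigr),
\end{equation}
and the series converges because $4/\eta-3>0$. \qed

\subsection{Proof of Proposition~\ref{prop:epoch}}\label{app:epoch}

Condition throughout on the first $t$ arrivals. This fixes $B_t$, $\xi$, $\tilde\xi$ and $\flu=\flu(B_t,\tau)$. For $v\in\V$ let
\[
c(v)=\sum_\ell p_\ell\;r_\ell(v)\cdot\tilde\xi_\ell
\]
be the expected charge per period. By Lemma~\ref{lem:threshold}(a), either $c(v)=0$ or $c(v)\ge\pmin\delta\gamma$.

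Let $\hat v$ be a vertex that minimizes $\Phi_{t'}$, so that $H_t-H_{t'}\le\Phi_t(\hat v)-\Phi_{t'}(\hat v)$. By \eqref{eq:drop} the right side is at most $\tau$, and it is zero if $c(\hat v)=0$. Hence
\begin{equation}\label{eq:union}
\EE[H_t-H_{t'}]\le\tau\sum_{v\in\V:\;c(v)>0}\PP\{\hat v=v\}.
\end{equation}

Fix $v\in\V$ with $c(v)>0$. Using \eqref{eq:split} with $x=\xi_\ell$, we have
\begin{equation}\label{eq:mean}
\begin{aligned}
\EE\,\Phi_t(v)=\lambda\cdot B_t+\tau\,\mu\cdot p
&=\lambda\cdot\Bigl(B_t+\tau\sum_\ell p_\ell\,\beta_\ell*\xi_\ell\Bigr)+\tau\sum_\ell p_\ell\;r_\ell(v)\cdot\xi_\ell\\
&\ge\flu+(\tau-\sigma/2)\,c(v),
\end{aligned}
\end{equation}
where the inequality holds because every coordinate of the vector in parentheses is at least $\flu$, and by \eqref{eq:overrun}. By \eqref{eq:drop}, the $\tau-\sigma$ periods of the epoch lower this mean by $(\tau-\sigma)c(v)$, which leaves $\EE\,\Phi_{t'}(v)\ge\flu+\sigma c(v)/2$.

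On the other hand, a vertex $v^*$ that attains the minimum in \eqref{eq:dual} for $(B_t,\tau)$ satisfies $\EE\,\Phi_{t'}(v^*)\le\EE\,\Phi_t(v^*)=\flu$. So $X=\Phi_{t'}(v)-\Phi_{t'}(v^*)$ has mean at least $\sigma\pmin\delta\gamma/2$.

The policy is static during the epoch, so $X$ is a constant plus $\tau$ independent terms in $[-1,1]$. Explicitly, with $v^*=(\lambda^*,\mu^*)$, period $s$ contributes $(\lambda-\lambda^*)\cdot(\beta_{\ell_s}*\tilde\xi_{\ell_s})$ if $t<s\le t'$, and $\mu_{\ell_s}-\mu^*_{\ell_s}$ if $s>t'$. By \eqref{eq:hoeffding},
\[
\PP\{\hat v=v\}\le\PP\{X\le0\}\le\exp\Bigl(-\frac{(\sigma\pmin\delta\gamma)^2}{8\tau}\Bigr)=\exp\Bigl(-C\,\frac{\sigma^4}{\tau^3}\Bigr).
\]
Substitute this in \eqref{eq:union} and average over the first $t$ arrivals. \qed

\subsection{Proof of Lemma~\ref{lem:threshold}}\label{app:threshold}

Fix a type $\ell$ and its chosen agent $j$. For $i\ne j$, either $\tilde\xi_\ell^i=0$ or $\tilde\xi_\ell^i=\xi_\ell^i\ge\gamma$, so both claims hold. Agent $j$ has $\tilde\xi_\ell^j\ge\xi_\ell^j\ge1/n\ge\gamma$, which is (a). This agent gains at most $\gamma$ from each of the others, so $\tilde\xi_\ell^j-\xi_\ell^j\le n\gamma\le n^2\gamma\,\tilde\xi_\ell^j$, which is (b). \qed

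\section{Additional results}\label{app:rare}

In the remark after their Theorem~2, and in their Appendix~EC.2, \citet{BX22} state that for a fixed support and suitable $\eta$ the regret stays bounded when $\pmin=\Omega(T^{-1/2+\varepsilon})$. For $\varepsilon=1/2$ this follows from \eqref{eq:final}. For $\varepsilon<1/2$ their argument applies the hypothesis on $\pmin$ with the remaining time in place of $T$, and the statement is false. \citet[Lemma~1]{AG19} found a similar dependence on the smallest probability in the multisecretary problem, and \citet{FHZ23} use related random walk bounds for load balancing with limited flexibility.

\begin{proposition}\label{prop:rare}
Fix $\varepsilon\in(0,1/2)$ and let $\rho=T^{-1/2+\varepsilon}$. Take two agents and the types $(1,0)$, $(0,1)$, $(1,1)$, with probabilities $(1-\rho)/2$, $(1-\rho)/2$, $\rho$. Then $\pmin=\rho$ for large $T$, and every online policy has egalitarian regret $\Omega(T^{1/4-\varepsilon/2})$.
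\end{proposition}

\begin{proof}
Let $N_\ell$ count the arrivals of type $\ell$. If $N_3\ge|N_1-N_2|$, the third type can be divided so that both agents obtain $T/2$. Applying \eqref{eq:hoeffding} to $N_3\pm(N_1-N_2)$, each of mean $T\rho$, gives
\[
\EE\,\opt\ge T/2-T\exp(-T^{2\varepsilon}/2)=T/2-o(1).
\]

For an online policy $\pi$ and $i=1,2$, let $A^i$ be $N_i$ plus the amount of the third type given to agent $i$. Then $B_T^i\le A^i$ and $A^1+A^2=T$, so $\alg(\pi)\le T/2-|A^1-A^2|/2$. Let $m=\lfloor1/(2\rho)\rfloor\le T$. With probability at least $1-m\rho\ge1/2$, the third type is absent from the last $m$ periods. Given this event and the first $T-m$ arrivals, $A^1-A^2=a+S$, where $a$ is fixed and $S$ is a sum of $m$ independent uniform signs. By symmetry and the triangle inequality, $\EE|a+S|\ge\EE|S|$. By H\"older's inequality, $\EE|S|\ge(\EE S^2)^{3/2}/(\EE S^4)^{1/2}\ge\sqrt{m/3}$. Hence
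\[
\R_T(\pi)\ge\tfrac14\sqrt{m/3}-o(1)=\Omega(T^{1/4-\varepsilon/2}).\qedhere
\]
\end{proof}

\end{document}
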